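\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pos}{\widetilde{P}os}

\title[Approximating Nonnegative Polynomials]{Approximating Nonnegative Polynomials via Moments and Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the two main theorems of Erg\"ur on polyhedral approximation of nonnegative forms. The first says that a constant ratio requires exponentially many facets. We prove it, with a better exponent, from a separating hyperplane, Jensen's inequality and one integral over the sphere. The second says that $O(n^{m-2})$ facets suffice for $m$ dimensional spaces of forms in $n$ variables. We show that this is false as stated, in every even degree greater than two. A short packing argument proves it for quadratic forms, and in all degrees once the center of dilation is allowed to move.
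\end{abstract}

\maketitle

\section{Introduction}

Fix $n\geq2$ and $d\geq1$, and write $P_{n,2d}$ for the space of real forms of degree $2d$ in $n$ variables. Nonnegativity of a form is an infinite system of linear inequalities, one for each point of the sphere. This note asks how many linear inequalities are needed to describe it approximately.

Let $\sigma$ be the uniform probability measure on $S^{n-1}$, and put $r=(x_1^2+\ldots+x_n^2)^d$. Integrals, extrema and inequalities of forms always refer to $S^{n-1}$. For a subspace $E\subseteq P_{n,2d}$ containing $r$, we set
$$ \Pos_E:=\Big\{f\in E: f\geq0,\ \int f\,d\sigma=1\Big\},\qquad U(E):=\Big\{f\in E:\int f\,d\sigma=0\Big\}. $$
Then $\Pos_E-r=\{f\in U(E):f\geq-1\}$ is a convex body in $U(E)$ with the origin in its interior. For $\lambda>1$, we call a polytope $K$ a \emph{$\lambda$-approximation} of $\Pos_E$ if
$$ \Pos_E-r\subseteq K\subseteq\lambda(\Pos_E-r). $$
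When $E=P_{n,2d}$ we write $\Pos_{n,2d}$.

Erg\"ur \cite{ergur} states two main theorems about these approximations. The first \cite[Theorem 1.2]{ergur} says that a $c^d$-approximation of $\Pos_{n,2d}$ has at least $a_0e^{a_1n/(cd)}$ facets, where $a_0,a_1>0$ are absolute constants. We prove this with $a_0=a_1=1/e$, and we remove the degree from the exponent.

\begin{thm}\label{dense}
For every $c>1$, a $c^d$-approximation of $\Pos_{n,2d}$ has at least $e^{\lfloor n/(ec)\rfloor}$ facets.
\end{thm}

The proof in \cite{ergur}, following an idea of Barvinok, tests the facets against the reproducing kernel at a Gaussian random point. It needs the theory of these kernels, a tail inequality for arbitrary polynomials in Gaussian variables, and concentration of the Gaussian norm. We keep the idea of a random test, but use the form $\ip{v}{x}^{2d}$. Each facet is an average of point evaluations, so Jensen's inequality reduces everything to the moments of one coordinate on the sphere. No concentration inequality is needed.

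This argument is a moment version of the classical proof that polytopes close to a ball have many facets \cite[Lecture 2]{ball}; for the estimation of maxima by moments, see \cite{barvinok1}. In the quadratic case, Aubrun and Szarek \cite{aubrun} obtained the exponential order for Hermitian matrices, and Fawzi \cite{fawzi} and Song and Parrilo \cite{song} gave lower bounds that allow extra variables. Ghosh \cite{ghosh} recently treated linear relaxations on the dual side, using random harmonics and hypercontractivity.

The second main theorem \cite[Theorem 1.4]{ergur} concerns subspaces $E\ni r$ of fixed dimension $m$, where $3\leq m\leq n/e$. It asserts that $\Pos_E$ has a $\lambda_n$-approximation with $O(n^{m-2})$ facets, where
$$ \lambda_n:=\Big(1+\frac nm\Big)^{3m/n}=1+O\Big(\frac{\log n}{n}\Big). $$
We cannot prove this at full strength, because it is false.

\begin{thm}\label{counter}
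Let $n\geq m\geq4$. There is an $m$ dimensional subspace $E\subseteq P_{n,2d}$ containing $r$ such that, for every $\lambda>1$, each $\lambda$-approximation of $\Pos_E$ has at least
$$ \left(\frac{n^d}{2(\lambda-1)(md)^d}\right)^{(m-3)/2} $$
facets.
\end{thm}

For example, $m=d=4$ and $\lambda=\lambda_n$ give $\Omega(n^{5/2}/\sqrt{\log n})$ facets, where $O(n^2)$ is asserted. In general the bound is $\Omega\big((n^{d+1}/\log n)^{(m-3)/2}\big)$. So the assertion fails whenever $(d-1)(m-3)>2$, even if its implied constant may depend on $m$ and $d$.

The obstacle is that $r$ can lie very close to the boundary of $\Pos_E$. The next theorem gives what survives. For $g\in\Pos_E$ and a finite set $X\subset S^{n-1}$, let
$$ K(g,X):=\{f\in U(E): f(x)\geq-g(x)\text{ for all }x\in X\}. $$
This polyhedron has at most $\abs X$ facets, each given by a point evaluation.

\begin{thm}\label{sparse}
Let $E\subseteq P_{n,2d}$ contain $r$ and have dimension $m$, where $3\leq m\leq n/e$. The inclusions
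$$ \Pos_E-g\subseteq K(g,X)\subseteq\lambda_n(\Pos_E-g) $$
can be achieved in each of the following ways:
\begin{enumerate}
\item with a suitable $g$ and $\abs X\leq3^{m-1}n^{(m-2)/2}\leq3n^{m-2}$;
\item with $g=r$ and $\abs X\leq3^{m-1}n^{(d+1)(m-2)/2}$;
\item with $g=r$ and $\abs X=O(dn)$, if $m=3$.
\end{enumerate}
\end{thm}

Part (1) is the second main theorem of \cite{ergur} with the center moved. Parts (2) and (3) prove its original statement for $d=1$, which is the application to spectrahedra \cite[Corollary 1.5]{ergur}, and for $m=3$ in any fixed degree. Thus the original statement is decided here for all fixed pairs $(m,d)$ except $(4,2)$, $(4,3)$ and $(5,2)$.

The method behind (1) and (2) is that of Dudley \cite{dudley} and of Bronshtein and Ivanov \cite{bronshtein}. We only arrange it so that it selects point evaluations, and we include the whole argument. Neither spectral sparsification nor tensor powers are used. For general convex bodies, see Barvinok \cite{barvinok2} on the dependence on asymmetry, and Nasz\'odi, Nazarov and Ryabogin \cite{naszodi} on dilation about the centroid.

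Section 2 records three classical facts. Section 3 proves Theorem \ref{dense}, using only the first of them. Section 4 contains the counterexample, and Section 5 proves Theorem \ref{sparse}.

\section{Moments, Caps and John's Theorem}

For a unit vector $x$ and an integer $j\geq1$, the beta integral gives
\begin{equation}\label{moment}
\int\ip vx^{2j}\,d\sigma(v)=\frac{1\cdot3\cdots(2j-1)}{n(n+2)\cdots(n+2j-2)}\leq\Big(\frac jn\Big)^j .
\end{equation}
The inequality holds because $1,3,\ldots,2j-1$ have arithmetic mean $j$.

Next, for $k\geq2$, a cap of angular radius $\theta\leq\pi/2$ in $S^{k-1}$ has normalized measure at most
\begin{equation}\label{cap}
\tfrac12(\sin\theta)^{k-1}.
\end{equation}
Indeed, its measure is proportional to $\int_0^{\sin\theta}s^{k-2}(1-s^2)^{-1/2}\,ds$. Substitute $s=u\sin\theta$ and compare with the hemisphere.

The last fact is used only in Section 5.

\begin{thm}[John \cite{john}; see also \cite{ball}]\label{john}
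For every convex body $C\subset\mathbb R^D$ there are a point $g$ and an ellipsoid $B$ centered at the origin with $B\subseteq C-g\subseteq DB$. If $C=-C$, one can achieve $B\subseteq C\subseteq\sqrt D\,B$.
\end{thm}

\section{Limits of Approximation for Dense Polynomials}

We first turn facets into measures.

\begin{lem}\label{facets}
Let $K$ be a $\lambda$-approximation of $\Pos_E$ with $N$ facets. There are probability measures $\mu_1,\ldots,\mu_N$ on $S^{n-1}$ such that every $h\in E$ satisfies
$$ \max_i\int h\,d\mu_i\geq\frac1\lambda\max h+\Big(1-\frac1\lambda\Big)\int h\,d\sigma . $$
\end{lem}

\begin{proof}
Write $K=\{f\in U(E):\ell_i(f)\geq-1,\ 1\leq i\leq N\}$ with $\ell_i$ linear. Suppose that $\ell_i$ lies outside the compact convex hull of the point evaluations on $U(E)$. Separation gives $f\in U(E)$ with $\ell_i(f)<\min f$. As $f$ is nonzero and has mean zero, we may scale it so that $\min f=-1$. Then $f$ belongs to $\Pos_E-r$ but not to $K$, a contradiction. Hence each $\ell_i$ is integration against a probability measure $\mu_i$.

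Now put $a=\int h\,d\sigma$ and $M=\max h$. If $M=a$, then $h$ is constant on the sphere and the claim is trivial. Otherwise $f=\lambda(ar-h)/(M-a)$ has mean zero and minimum $-\lambda$. It lies on the boundary of $\lambda(\Pos_E-r)$, so it is not interior to $K$. Thus $\ell_i(f)\leq-1$ for some $i$, which says that $\int h\,d\mu_i\geq a+(M-a)/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dense}]
Let $N$ be the number of facets and $j=\lfloor n/(ec)\rfloor$. Suppose first that $j\geq d$. For each unit vector $v$, the form $\ip vx^{2d}$ is nonnegative and has maximum $1$. By Lemma \ref{facets}, its integral against some $\mu_i$ is at least $c^{-d}$. Jensen's inequality with exponent $j/d$ then gives
$$ c^{-j}\leq\sum_{i=1}^N\int\ip vx^{2j}\,d\mu_i(x)\qquad\text{for all }v\in S^{n-1}. $$
Integrate over $v$ and use \eqref{moment}. We obtain $c^{-j}\leq N(j/n)^j$, so
$$ N\geq\Big(\frac n{cj}\Big)^j\geq e^j . $$

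If $1\leq j<d$, it is enough to know that a polytope has more facets than its dimension:
$$ N\geq\dim P_{n,2d}\geq\binom{n+j-1}{j}\geq\Big(\frac nj\Big)^j\geq e^j. $$
The case $j=0$ is trivial.
\end{proof}

\begin{rem}
For fixed $c$ and $d\geq2$, another test form shows that the growth is faster than exponential. Put $\lambda=c^d$, and let $n$ be so large that $\eta=2\lambda(d/n)^{d-1}<1$. The form
$$ h(x)=\ip vx^{2d-2}\big(\ip vx^2-(1-\eta)\norm x^2\big) $$
has maximum $\eta$, and by \eqref{moment} its mean is at least $-\eta/(2\lambda)$. Lemma \ref{facets} gives $\int h\,d\mu_i\geq\eta/(2\lambda)$ for some $i$. Since $h\leq0$ outside the two caps $\ip vx^2\geq1-\eta$, these caps have $\mu_i$-measure at least $1/(2\lambda)$. Summing over $i$, integrating over $v$ and using \eqref{cap}, we get $N\geq(2\lambda)^{-1}\eta^{-(n-1)/2}$. Hence $\log N=\Omega(n\log n)$.
\end{rem}

\section{Limits of Approximation for Structured Polynomials}

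It is known that a badly placed center makes approximation expensive: Aubrun and Szarek \cite[Section 2]{aubrun} point to a disk with the origin near its boundary. In our example $\Pos_E$ is a circular cone and $r$ is near its apex. Dilating about $r$ barely moves the lateral surface.

\begin{proof}[Proof of Theorem \ref{counter}]
Let $\rho=x_1^2+\ldots+x_{m-1}^2$, and let $E$ be spanned by the $m$ forms
$$ r,\qquad p=\rho^d,\qquad q_i=2\rho^{d-1}x_ix_{m-1}\quad(1\leq i\leq m-2). $$
They are linearly independent because $n\geq m$. Each $q_i$ has mean zero. By convexity of $t\mapsto t^d$ and \eqref{moment},
$$ \delta:=\int p\,d\sigma\leq(m-1)^d\int x_1^{2d}\,d\sigma\leq\Big(\frac{md}n\Big)^d. $$
Given a $\lambda$-approximation $K$ with $N$ facets, consider its slice
$$ L:=\{w\in\mathbb R^{m-2}:f_w\in K\},\qquad f_w:=\frac1\delta\Big(p+\sum_iw_iq_i\Big)-r\in U(E). $$

We have $\abs{\sum_iw_iq_i}\leq\norm wp$. So $f_w\geq-1$ when $\norm w\leq1$, and $L$ contains the unit ball. Conversely, let $w\in L$ be nonzero. Evaluating at the unit vector $x=(-w/\norm w,1,0,\ldots,0)/\sqrt2$ gives
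$$ -\lambda\leq f_w(x)=\frac{1-\norm w}\delta-1. $$
Hence $L$ lies in the ball of radius $1+\eta$, where $\eta=\delta(\lambda-1)$.

The set $L$ is defined by at most $N$ inequalities $\ip w{u_i}\leq b_i$, with $\norm{u_i}=1$ and $b_i\geq1$. The ray through a unit vector $w$ leaves $L$ at distance at most $1+\eta$, so $\ip w{u_i}\geq1/(1+\eta)$ for some $i$. Therefore $S^{m-3}$ is covered by $N$ caps whose angular radius $\theta$ satisfies
$$ \sin^2\theta=1-(1+\eta)^{-2}\leq2\eta. $$
By \eqref{cap}, $N\geq(2\eta)^{-(m-3)/2}$. The bound on $\delta$ finishes the proof.
\end{proof}

\begin{rem}
Section 5 of \cite{ergur} begins by putting the polar body of $r-\Pos_E$ in John's position with a \emph{linear} map. If that were possible, we would have $-(\Pos_E-r)\subseteq(m-1)(\Pos_E-r)$. In our example $f_0\in\Pos_E-r$, while $\min(-f_0)=1-1/\delta\to-\infty$ as $n\to\infty$. John's position requires a translation, and a translation changes the approximation problem.

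The example also contradicts the randomized result \cite[Theorem 1.6]{ergur} combined with the bound $M(E)\leq2^{2d}$ stated after it. For fixed $m$ and $d$, these would give $2$-approximations with a number of facets bounded independently of $n$.
\end{rem}

\section{Approximation Polytopes from Point Evaluations}

We add violated inequalities one at a time, and bound the number of steps by the packing argument of \cite{dudley,bronshtein}.

\begin{lem}\label{greedy}
Let $\dim E=m\geq3$, $g\in\Pos_E$ and $C=\Pos_E-g$. Suppose that $B\subseteq C\subseteq RB$, where $B$ is the unit ball of an inner product on $U(E)$. For every $0<\varepsilon<1$ there is a set $X\subset S^{n-1}$ with
$$ \abs X\leq3^{m-1}(R/\varepsilon)^{(m-2)/2}\qquad\text{and}\qquad C\subseteq K(g,X)\subseteq(1-\varepsilon)^{-1}C . $$
\end{lem}

\begin{proof}
Since $g+t(g-r)\geq0$ for small $t>0$, the form $g$ is strictly positive on the sphere. Define $y_x\in U(E)$ by $\ip f{y_x}=-f(x)/g(x)$ for $f\in U(E)$. The inequalities $\ip f{y_x}\leq1$ define $C$ when $x$ ranges over the sphere, and $K(g,X)$ when $x$ ranges over $X$. In particular $C\subseteq K(g,X)$. Also $\norm{y_x}\leq1$, because $B\subseteq C$.

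Start with $X=\emptyset$. At step $j$, stop if $K(g,X)\subseteq(1-\varepsilon)^{-1}C$. Otherwise take $f\in K(g,X)$ with $M:=\max_x\ip f{y_x}>(1-\varepsilon)^{-1}$. Add a maximizing point $x$ to $X$, and put $y_j=y_x$ and $f_j=f/M$. Then
$$ f_j\in C,\qquad\ip{f_j}{y_j}=1,\qquad\ip{f_j}{y_i}<1-\varepsilon\quad\text{for }i<j. $$
Choose $t_j>0$ so that $z_j=f_j+t_jy_j$ has norm $2R$. As $\norm{f_j}\leq R$ and $\norm{y_j}\leq1$, we have $t_j\geq R$. For $i<j$, the inequality $\norm{a+b}^2\geq4\ip ab$ gives
\begin{align*}
\norm{z_i-z_j}^2&\geq4\ip{f_i-f_j}{t_iy_i-t_jy_j}\\
&=4t_i\big(1-\ip{f_j}{y_i}\big)+4t_j\big(1-\ip{f_i}{y_j}\big)>4R\varepsilon .
\end{align*}

Put $\eta=\sqrt{\varepsilon/R}<1$. The balls of radius $\eta R$ about the $z_j$ are disjoint, and they lie between the spheres of radii $(2-\eta)R$ and $(2+\eta)R$. After $N$ points have been added, comparing volumes gives
$$ N\eta^{m-1}\leq(2+\eta)^{m-1}-(2-\eta)^{m-1}\leq3^{m-1}\eta . $$
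The last inequality holds because the middle term is a polynomial in $\eta$ with nonnegative coefficients and no constant term. So the process stops with $\abs X\leq3^{m-1}\eta^{-(m-2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}]
Take $\varepsilon=m/n\leq1/e$. Then
$$ (1-\varepsilon)^{-1}\leq1+2\varepsilon\leq e^{3\varepsilon}\leq(1+1/\varepsilon)^{3\varepsilon}=\lambda_n. $$

(1) Theorem \ref{john} supplies a center $g$ for which Lemma \ref{greedy} applies with $R=m$, so that $R/\varepsilon=n$. The second bound on $\abs X$ follows from $n\geq9$.

(2) Every $f\in\Pos_{n,2d}$ satisfies $\max f\leq\binom{n+d-1}d\leq n^d$, by Blekherman \cite[Theorem 6.3]{blekherman}. For $d=1$ this only says that the eigenvalues of a positive semidefinite matrix are at most its trace. Hence the symmetric body $Q=\{f\in U(E):\abs f\leq1\}$ satisfies
$$ Q\subseteq\Pos_E-r\subseteq n^dQ. $$
By Theorem \ref{john} for $Q$, Lemma \ref{greedy} applies with $g=r$ and $R=mn^d$, so that $R/\varepsilon=n^{d+1}$.

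(3) Keep $B$ and $R=3n^d$ from (2), and let $\gamma(f)=-\min f$ be the gauge of $\Pos_E-r$ in the plane $U(E)$. On each side of a square circumscribed about $B$, the function $\gamma$ is convex with values in $[1/R,\sqrt2]$. So the sides split into at most $8\lceil\log(\sqrt2R)/\log\lambda_n\rceil=O(dn)$ segments $[f_0,f_1]$, along each of which $\gamma$ is nondecreasing and $\gamma(f_1)\leq\lambda_n\gamma(f_0)$.

On such a segment, let $x_t$ minimize $f_t=(1-t)f_0+tf_1$, for $0<t\leq1$. From $-f_t(x_t)\geq\gamma(f_0)\geq-f_0(x_t)$ we get $-f_1(x_t)\geq\gamma(f_0)$. A limit point $x$ of $x_t$ as $t\to0$ therefore satisfies $-f_0(x)=\gamma(f_0)\leq-f_1(x)$. It follows that $-f(x)\geq\gamma(f)/\lambda_n$ on the whole segment. Let $X$ contain one such point for each segment. By homogeneity, every $f\in K(r,X)$ has $\gamma(f)\leq\lambda_n$, as required.
\end{proof}

\end{document}
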